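# Learning Decision Trees with Many Lies and Few Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning from equivalence queries, which are answered correctly, and malicious membership queries, which an adversary may answer incorrectly on $\ell$ points of its choice. The known algorithms for decision trees in this model have bounds on the number of equivalence queries that grow with $\ell$. We show that this growth is unnecessary. We give a randomized algorithm that learns decision trees with $s$ leaves and $n$ variables in time polynomial in $n$, $s$ and $\ell$, using a number of equivalence queries that is polynomial in $n$ and $s$ alone. Its hypotheses are boolean circuits. The same holds for disjoint DNF formulas and for DNF formulas with $O(\log n)$ terms.

These results follow from a characterization. Suppose that a class is closed under restrictions and that its concepts are sums modulo 2 of polynomially many terms. Then it has an algorithm of the above kind if and only if it is learnable with no membership queries and polynomially many equivalence queries in time $2^{O(n)}\mathrm{poly}(s)$. The proof rests on a covering theorem for sums of terms that have few positive points. Assuming local pseudorandom generators of arbitrary polynomial stretch, we also show that deterministic finite acceptors have no such algorithm.

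**Keywords:** Concept learning, queries, errors, decision trees

## 1. Introduction

A query learning algorithm draws on two sources of information, and they need not be equally expensive or equally reliable. Membership queries may be answered by a simulator, an old program or a trained model, which is cheap to consult and sometimes wrong. A counterexample stands for a correctly labeled example, or for a mistake that was made in use and reported.

Angluin, Kriķis, Sloan and Turán (1997) introduced a model for this situation. An adversary may give wrong answers to membership queries on $\ell$ points, and repeating a query does not change its answer. Equivalence queries are answered correctly. They showed that several classes, including decision trees and deterministic finite acceptors (DFA's), remain learnable in time polynomial in $\ell$ and the usual parameters.

Their general method waits until a counterexample contradicts a membership answer, records the correction, and starts again. Each lie that misleads the learner is therefore paid for from the expensive source. Yet a small decision tree is determined by few counterexamples, however many lies there are, if computation is free. We ask whether an efficient learner can also correct the lies without having them pointed out one by one.

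### 1.1. Lies and Counterexamples

For decision trees the answer is yes. Our algorithm runs in time polynomial in $n$, $s$ and $\ell$, and one fixed polynomial in $n$ and $s$ bounds its number of equivalence queries for every $\ell$ from $0$ to $2^n$. Consequently, decision trees are PAC learnable with malicious membership queries, under every distribution, from a sample whose size does not depend on $\ell$. The algorithm is randomized, and its hypotheses are circuits rather than trees. The degree of the polynomial is large, and we have not tried to reduce it.

There is one evident obstacle to any result of this kind. The adversary can falsify an entire subcube of dimension $\log \ell$. Inside it the learner must manage with counterexamples alone, in time exponential in the dimension. Our main theorem (Theorem 2) says that this is the *only* obstacle for classes that are closed under restrictions and whose concepts are short sums of terms modulo 2.

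The condition about sums of terms cannot be replaced by the existence of a small DFA, assuming local pseudorandom generators (Theorem 3). Under that assumption decision trees and DFA's, which the method of Angluin et al. treats alike, behave differently.

### 1.2. Small Subcubes

The adversary need not place its lies in subcubes. It may, for example, falsify a Hamming ball around every counterexample. The algorithm deals with this in two steps.

First, it recombines the counterexamples into a pool of test points that is much larger than $\ell$. It restricts the target at test points that the lies have missed, learns these restrictions, and reassembles the target from them by linear algebra. We prove that, with polynomially many exceptions, the counterexamples on which the result is wrong lie in polynomially many subcubes of dimension $O(\log(ns\ell))$. Both polynomials are in $n$ and $s$ only.

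Second, the algorithm ensures that *every* subcube of this dimension receives only polynomially many counterexamples. It does so without knowing which subcubes matter, and without enumerating all of them.

### 1.3. Related Work

Decision trees were shown to be learnable from membership and extended equivalence queries by Bshouty (1995). Beimel et al. (2000) gave an algorithm based on multiplicity automata that learns all sums of terms; we use it as a subroutine. Under subexponential hardness assumptions for learning with errors, decision trees are not learnable in polynomial time from examples alone (Vardi, 2026). Thus the unreliable oracle cannot simply be ignored.

The closest earlier results are those of Angluin et al. (1997), of Bisht, Bshouty and Khoury (2008), and of Bennet and Bshouty (2007). Bisht et al. showed that every class that is closed under projection and learnable with standard queries is learnable with malicious ones. Bennet and Bshouty gave attribute-efficient transformations. In all three papers the bound on the number of equivalence queries grows with the number of lies. The aim of saving calls to a reliable oracle by using an unreliable one also appears in matroid optimization (Eberle et al., 2024).

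Several of our tools are known. Lemma 1 is a standard consequence of Turán's theorem; compare Golovnev, Regev and Weinstein (2018). Lemma 3 is due to Karpinski and Luby (1993). Equation (3) is the skeleton decomposition of a matrix (see Goreinov, Tyrtyshnikov & Zamarashkin, 1997). We combine hypotheses by a vote among experts that may abstain (Blum, 1997; Freund et al., 1997). The negative result adapts reductions of Daniely and Vardi (2021).

## 2. Preliminaries

### 2.1. Concepts and Concept Classes

A *concept* is a function $f:\{0,1\}^n\to\{0,1\}$. Its *positive points* are those where it equals 1. A *concept class* is a set of concepts together with a measure of size. Logarithms are to base 2, and all linear algebra is over $GF(2)$. We write $[E]$ for the truth value of a statement $E$. For a set $Z$ of coordinates, $a\oplus Z$ is the point $a$ with the coordinates in $Z$ complemented.

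A *subcube* is obtained by fixing some coordinates, and its *dimension* is the number left free. The *span* of a nonempty set of points is the smallest subcube containing it. A class is *closed under restrictions* if the restriction of any of its concepts to a subcube, regarded as a function of the free coordinates, is in the class and has no greater size.

### 2.2. Queries

An *equivalence query* $\mathrm{EQ}(h)$ is answered "yes" if $h$ equals the target $f$. Otherwise it is answered with a *counterexample*, a point where they differ. The learner succeeds when it receives "yes". All our equivalence queries are *extended*: $h$ may be any boolean circuit. In particular, a hypothesis cannot call an oracle.

A *malicious membership query* $\mathrm{MMQ}(x)$ returns a bit, and always the same bit for the same $x$. We call $x$ a *lie* if this bit is not $f(x)$. There are at most $\ell\le 2^n$ lies. An on-line adversary chooses both the lies and the counterexamples.

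The learner is given $n$, $\ell$, a bound $s$ on the size of the target, and a confidence parameter $\delta$. It must succeed with probability at least $1-\delta$. We say that it uses *few counterexamples* if its number of equivalence queries is bounded by a polynomial in $n$, $s$ and $\log(1/\delta)$. We compare two properties of a class.

* **(M)** It is learnable with malicious membership queries and few counterexamples, in time polynomial in $n$, $s$, $\ell$ and $\log(1/\delta)$.
* **(E)** It is learnable with no membership queries and few counterexamples, in time $2^{O(n)}\mathrm{poly}(s,\log(1/\delta))$.

### 2.3. Sums of Terms

A *term* is a conjunction of literals, that is, the indicator function of a subcube. A *sum of $s$ terms* is the sum modulo 2 of at most $s$ terms. A decision tree with $s$ leaves is such a sum. We use the following result.

**FACT 1** (Beimel et al., 2000). *There is a deterministic algorithm that learns any sum of $s$ terms on at most $n$ variables from correct membership queries and extended equivalence queries. It takes time polynomial in $n$ and $s$ and receives $O(ns)$ counterexamples.*

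This is their algorithm for multiplicity automata, applied to the target extended by zero to strings of other lengths. The Hankel matrix of that function has rank at most $(n+1)s$.

For $0\le p\le n$, let $x_{\le p}$ and $x_{>p}$ be the prefix and suffix of $x$ at the *cut* $p$. The values $f(uv)$ form a matrix whose rows are the prefixes $u$ and whose columns are the suffixes $v$. We write $f(B,C)$ for its submatrix with rows $B$ and columns $C$.

Every term is the product of a prefix part and a suffix part. Hence, if $f$ is a sum of $s$ terms, this matrix has rank at most $s$. Every function in its column space is a sum of some of the $s$ prefix parts, and every function in its row space is a sum of some of the $s$ suffix parts.

## 3. Sums of Terms with Few Positive Points

In this section we work in $\{0,1\}^I$, where $I$ is a set of at most $n$ coordinates, and we fix terms $T_1,\dots,T_s$. From a set $X$ of points we construct a pool of test points. We then show that a sum of these terms either is positive at many test points, or has its positive points in $X$ confined to a few small subcubes.

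### 3.1. Generating Test Points

The subroutine POOL is given in Figure 1. It uses a family $\mathcal R$ of subsets of $I$ that is closed under complementation, a power of two $t$, and a positive integer $D$. It does not depend on the terms, and it returns at most $|\mathcal R|\,|X|^{t+1}2^D$ points.

```
POOL(X)
{
    Points = ∅
    For (each R in the family and each (a, x_1, ..., x_t) ∈ X^(t+1))
    {
        U  = { e ∈ R : some x_i differs from a in coordinate e }
        U0 = the first min(|U|, D) elements of U
        For (each V ⊆ U0)
            Add a ⊕ (U − V) to Points
    }
    Return Points
}
```
*Figure 1.* Subroutine POOL.

The *conflict set* of a point $a$ with a term is the set of coordinates whose literals in the term are falsified by $a$. We say that $R\subseteq I$ *splits* $a$ if, for each $T_i$, the conflict set either has at most $\lceil\log s\rceil+1$ elements or meets both $R$ and $I-R$.

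A uniformly random $R$ fails this condition for a given term with probability at most $1/(2s)$. It therefore splits any given point with probability at least $1/2$.

### 3.2. The Covering Theorem

**THEOREM 1.** *Let $h$ be a sum of some of $T_1,\dots,T_s$, and suppose that every point of $X$ is split by a member of $\mathcal R$. Suppose that $h$ has fewer than $\Lambda$ positive points in $\mathrm{POOL}(X)$, where $2^D\ge 4s^2\Lambda$. Then the positive points of $h$ in $X$ can be covered by*
$$\left\lceil n\,|\mathcal R|\,(16s^3\Lambda^{1/t})^2\right\rceil$$
*subcubes of dimension at most $2D$.*

We need four lemmas.

**LEMMA 1.** *An $m\times m$ matrix of rank at most $r$ with ones on its diagonal has at least $m^2/(2r)$ nonzero entries.*

**Proof:** Join distinct indices $i$ and $j$ if entry $(i,j)$ or entry $(j,i)$ is nonzero. An independent set gives an identity submatrix, so it has at most $r$ elements. By Turán's theorem the number $e$ of edges satisfies $m+2e\ge m^2/r$. There are at least $m+e$ nonzero entries. ■

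**LEMMA 2.** *Let $q(Z)=\sum_{i=1}^r[Z\subseteq F_i]$, modulo 2, and let $Z_1,\dots,Z_m$ be sets, not necessarily distinct, on which $q$ equals 1. If $t$ is a power of two, then at least $m^t/(2r)^{t-1}$ tuples $(i_1,\dots,i_t)$ satisfy $q(Z_{i_1}\cup\dots\cup Z_{i_t})=1$.*

**Proof:** Let $g_k$ be the number of $k$-tuples with this property, so that $g_1=m$. Form a matrix whose rows and columns are these $k$-tuples. For tuples with unions $U$ and $U'$ the entry is
$$q(U\cup U')=\sum_{i=1}^r[U\subseteq F_i]\,[U'\subseteq F_i].$$
The matrix has rank at most $r$ and ones on its diagonal. Lemma 1 gives $g_{2k}\ge g_k^2/(2r)$, and the bound follows by induction. ■

**LEMMA 3** (Karpinski & Luby, 1993). *A multilinear polynomial over $GF(2)$ in $d$ variables, with constant term 1 and at most $r$ monomials, equals 1 on at least $2^d/r$ points.*

**Proof:** We use induction on $d$; the case $d=0$ is clear. Write the polynomial as $q_0+vq_1$, where $v$ is the last variable.

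If $q_1$ has constant term 0, then $q_0$ and $q_0+q_1$ both have constant term 1 and at most $r$ monomials. Each contributes at least $2^{d-1}/r$ points.

Otherwise $q_0$ and $q_1$ both have constant term 1, and one of them has at most $r/2$ monomials. That one equals 1 on at least $2^d/r$ assignments. Each of these extends, for some value of $v$, to a point where $q_0+vq_1=1$. ■

**LEMMA 4.** *Assume the hypotheses of Theorem 1. Let $Y\subseteq X$ be a nonempty set of positive points of $h$, all split by the same $R\in\mathcal R$. Then there is a set $Y'\subseteq Y$ with*
$$|Y'|\ge \frac{|Y|}{16s^3\Lambda^{1/t}}$$
*whose points vary in fewer than $D$ coordinates of $R$.*

**Proof:** For $a,x\in Y$, evaluate $h$ at the point that agrees with $x$ on $R$ and with $a$ elsewhere. These values form a matrix of rank at most $s$ with ones on its diagonal. By Lemma 1 there are a point $a\in Y$ and a set $Y_1\subseteq Y$ with $|Y_1|\ge|Y|/(2s)$ such that the entry $(a,x)$ is 1 for all $x\in Y_1$.

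For $Z\subseteq R$ put $q(Z)=h(a\oplus Z)$. Let $Z_x$ be the set of coordinates in $R$ where $x$ differs from $a$. Thus $q(Z_x)=1$ for all $x\in Y_1$.

Consider a term of $h$, and let $P$ be its conflict set with $a$. If $P\not\subseteq R$, the term contributes nothing to $q$. If $P\subseteq R$, then $2^{|P|}\le4s$, because $R$ splits $a$. In this case the contribution is
$$[P\subseteq Z\subseteq F]=\sum_{P'\subseteq P}[Z\subseteq F-P'] \pmod 2,$$
where $F$ consists of $P$ and the coordinates of $R$ that the term leaves free. So $q$ has the form required by Lemma 2, with $r\le4s^2$.

It follows that at least $(|Y_1|/8s^2)^t$ tuples $(x_1,\dots,x_t)\in Y_1^t$ have a union $U=Z_{x_1}\cup\dots\cup Z_{x_t}$ with $q(U)=1$. Call these tuples *good*.

The union $U$ of a good tuple has fewer than $D$ elements. Otherwise, let $U_0$ consist of its first $D$ elements, and regard $q(U-V)$ as a function of $V\subseteq U_0$. Each summand $[U-V\subseteq F]=[U-F\subseteq V]$ is a monomial or zero, and the value at $V=\emptyset$ is 1. Lemma 3 then gives $2^D/(4s^2)\ge\Lambda$ positive points of $h$ in the pool, a contradiction.

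Distinct unions $U$ of good tuples give distinct positive points $a\oplus U$ in the pool, so there are fewer than $\Lambda$ such unions. One of them, say $U$, comes from at least $(|Y_1|/8s^2)^t/\Lambda$ good tuples. Every entry of these tuples belongs to
$$Y'=\{x\in Y_1: Z_x\subseteq U\}.$$
Hence $|Y'|^t\ge(|Y_1|/8s^2)^t/\Lambda$, which gives the stated bound. Within $R$, the points of $Y'$ vary only on $U$. ■

**Proof of Theorem 1:** Consider the positive points in $X$ that are not yet covered. At least a $1/|\mathcal R|$ fraction of them are split by one set $R$, and hence also by $I-R$. Apply Lemma 4 with $R$, and apply it again to the resulting set with $I-R$.

We obtain a subcube of dimension at most $2D$ that contains at least a $1/\gamma$ fraction of the uncovered points, where $\gamma=|\mathcal R|(16s^3\Lambda^{1/t})^2$. After $\lceil n\gamma\rceil$ such steps at most $2^ne^{-n}<1$ points remain. ■

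The theorem has a consequence that does not mention the pool.

**COROLLARY 1.** *If a sum of $s$ terms on $n$ variables has fewer than $\Lambda$ positive points, then they can be covered by $O(n^2s^6)$ subcubes of dimension at most $2\lceil\log(4s^2\Lambda)\rceil$.*

**Proof:** Take $X=\{0,1\}^n$ and $t\ge\log\Lambda$. With positive probability, every point is split by one of $n+1$ random sets. Let $\mathcal R$ consist of such sets and their complements. ■

## 4. Malicious Membership Queries

In this section we prove the main result.

**THEOREM 2.** *Let $\mathcal C$ be a concept class that is closed under restrictions. Suppose that each of its concepts of size $s$ on $n$ variables is a sum of $\mathrm{poly}(n,s)$ terms. Then $\mathcal C$ has property (M) if and only if it has property (E).*

To see that (M) implies (E), take $\ell=2^n$ and answer every membership query with 0. The rest of the section proves the converse. By increasing $s$ polynomially, we may assume that the target $f$ is a sum of $s$ terms.

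### 4.1. The Algorithm

Given an integer $N$, put
$$M=N^{40},\qquad K=2(n+1)\ell+1,\qquad \Lambda=KN^{42},\qquad D=\lceil\log(4s^2\Lambda)\rceil .$$
Let $t$ be the least power of two that is at least $\max(16,\,100D/\log N)$, and put
$$\Omega=K+(M+1)^{2t+1}.$$
When $N\ge n,s$, we have
$$D,\ t,\ \log\Omega\;=\;O(\log N+\log(\ell+1))\;=\;O(n+\log N),\qquad 2^{100D/t}\le N. \tag{1}$$

We choose $N$ to be at least $n$, $s$, $\log(2/\delta)$ and a sufficiently large absolute constant. We also require that the algorithm of property (E), run on at most $n$ variables with confidence parameter $\delta/(2\Omega)$, ask at most $N$ equivalence queries. By (1), some $N$ polynomial in $n$, $s$ and $\log(1/\delta)$ meets these requirements for all $\ell$.

The algorithm makes two random choices of its own.

1. It draws $4N$ uniformly random subsets of the $n$ coordinates and adds their complements. When POOL is applied to prefixes or suffixes, it uses the intersections of these sets with the relevant coordinates.
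2. It gives every string of length at most $n$ an independent uniform *color* in $\{1,\dots,K\}$. A color is drawn when it is first needed and is then stored.

The hypothesis is a weighted vote among experts of two kinds.

**Global experts.** There is one global expert for each color $j$. It asks membership queries only about points that have a prefix or a suffix of color $j$.

For each cut $p$ it keeps a set $B_p$ of prefixes and a set $C_p$ of suffixes. It also keeps subsets $B_p^*\subseteq B_p$ and $C_p^*\subseteq C_p$ of *pivots*, such that the matrix $A_p=\mathrm{MMQ}(B_p^*,C_p^*)$ is square and invertible. All these sets start empty. A matrix product over an empty set of pivots is zero.

For each pivot $b\in B_p^*$ it runs a *row learner*, which is the algorithm of Fact 1 applied to $v\mapsto\mathrm{MMQ}(bv)$. For each pivot $c\in C_p^*$ it runs a *column learner* on $u\mapsto\mathrm{MMQ}(uc)$. These learners wait at their current equivalence queries. The expert is updated as in Figure 2.

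```
UPDATE(j, X, x)
{
    For (each row or column learner of expert j)
        If (its hypothesis disagrees with its target on the
            suffix or prefix of x of the appropriate length)
            Give it that counterexample and run it to its next EQ
    For (p = 0; p ≤ n; p++)
    {
        Add to B_p the strings of color j in POOL(prefixes of X at p)
        Add to C_p the strings of color j in POOL(suffixes of X at p)
    }
    While (some p, b ∈ B_p and c ∈ C_p have
           MMQ(bc) ≠ MMQ(b, C*_p) · inverse(A_p) · MMQ(B*_p, c))
    {
        Add b to B*_p and c to C*_p, and start their learners
        If (p < n) add b0 and b1 to B_(p+1)
        If (p > 0) add 0c and 1c to C_(p−1)
    }
}
```
*Figure 2.* Subroutine UPDATE. Here $X$ is the set of counterexamples so far and $x$ is the latest one.

The condition of the **While** loop says that a Schur complement is nonzero, so the enlarged $A_p$ is again invertible. Lies may cause an expert to acquire more than $s$ row pivots at a cut, or cause one of its learners to fail or to exceed the bounds of Fact 1. Such an expert is stopped and predicts 0 from then on.

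To define the prediction at $x$, let $\rho_p$ be the row vector of the column learners' hypotheses at $x_{\le p}$. Let $\sigma_p$ be the column vector of the row learners' hypotheses at $x_{>p}$. For $p<n$, let $G_p$ be the matrix with entries $\mathrm{MMQ}(b\,x_{p+1}\,c)$, for $b\in B_p^*$ and $c\in C_{p+1}^*$. It is stored in advance for both values of the bit $x_{p+1}$. The prediction is
$$\sum_{p=0}^n g_p+\sum_{p=0}^{n-1}g'_p,\qquad\text{where}\quad g_p=\rho_pA_p^{-1}\sigma_p,\quad g'_p=\rho_pA_p^{-1}G_pA_{p+1}^{-1}\sigma_{p+1}. \tag{2}$$

**Local experts.** A local expert belongs to a subcube $S$ of dimension at most $4D+1$. It runs the algorithm of property (E), with confidence parameter $\delta/(2\Omega)$, on the restriction of $f$ to $S$. It is *awake* on the points of $S$, where it predicts with its current hypothesis. It advances only when a counterexample in $S$ contradicts that hypothesis. If its algorithm fails, it predicts 0.

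Global experts are awake everywhere. The complete algorithm is given in Figure 3.

```
LEARNDESPITELIES()
{
    X = ∅
    Create the K global experts, each with weight 1
    For (i = 1; i ≤ M; i++)
    {
        h = the weighted majority of the awake experts (ties give 0)
        If ((x = EQ(h)) == "yes")
            Output h and Return
        Add x to X
        For (each expert awake at x)
            If (it predicts h(x) at x) multiply its weight by 1/2
            Else multiply its weight by 3/2
        Give x to each local expert that is awake and wrong at x
        For (j = 1; j ≤ K; j++)
            UPDATE(j, X, x)
        For (each choice of at most 2t earlier counterexamples)
            If (together with x they span a subcube S of dimension ≤ 4D+1)
                Create a local expert for S, with weight 1
    }
}
```
*Figure 3.* Algorithm LEARNDESPITELIES. At most $\Omega$ experts are created in a run.

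### 4.2. Analysis of the Global Experts

We first isolate what we need from the random choices.

**LEMMA 5.** *With probability at least $1-\delta/2$, the following statements hold at every cut, as do the corresponding statements for suffixes and the row space.*

1. *Every prefix is split, with respect to the prefix parts of the terms of $f$, by a member of the family.*
2. *Let $X$ be any set of at most $M$ points, and let $h$ be in the column space. If $h$ has at least $\Lambda$ positive points in the pool of the prefixes of $X$, then it has a positive point of every color in that pool.*

**Proof:** Part 1 fails with probability at most $2(n+1)2^n2^{-4N}$. Now fix the family. By a union bound over $X$, the cut, the side, $h$ and the color, Part 2 fails with probability at most
$$(2^n+1)^M\cdot2(n+1)\cdot2^s\cdot K\cdot e^{-\Lambda/K}\le 2^{O(N^{41})}e^{-N^{42}}.$$
For large $N$ the two bounds add up to at most $2^{-N}\le\delta/2$. ■

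The lemma covers all sets $X$ at once, so it does not matter that the adversary chooses the counterexamples adaptively. From now on we assume its conclusions and fix a run, with counterexamples $x^1,\dots,x^m$, where $m\le M$.

The lies of this run have at most $2(n+1)\ell<K$ prefixes and suffixes. Hence some color $j$ belongs to none of them. Every query of expert $j$ is answered correctly, so this expert is never stopped. We call it the *honest expert*, and for the rest of this subsection the notation refers to it.

Say that a prefix is *determined* if its row in the matrix of $f$ at that cut is a linear combination of the rows of $B_p$. Say that a suffix is *determined* if its column is a linear combination of the columns of $C_p$. Whenever an equivalence query is asked, we have
$$f(uv)=f(u,C_p^*)\,A_p^{-1}\,f(B_p^*,v)\qquad\text{if $u$ and $v$ are both determined.} \tag{3}$$
For $u\in B_p$ and $v\in C_p$ this is the termination condition of the **While** loop. The general case follows by linearity in the row and in the column.

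Thus $g_p$ is correct at a cut where both parts of $x$ are determined. The learner cannot tell which cuts these are. Formula (2) is arranged so that it does not have to.

**LEMMA 6.** *Suppose that all row and column learners of the honest expert are correct on the corresponding parts of $x$. Suppose there is a cut $k$ such that $x_{\le p}$ is determined for all $p\ge k$ and $x_{>p}$ is determined for all $p\le k$. Then the expert predicts $f(x)$.*

**Proof:** By assumption, $\rho_p=f(x_{\le p},C_p^*)$ and $\sigma_p=f(B_p^*,x_{>p})$ for every $p$.

Let $p<k$. For $b\in B_p^*$ the prefix $b\,x_{p+1}$ belongs to $B_{p+1}$, and $x_{>p+1}$ is determined. Equation (3) at the cut $p+1$ gives $G_pA_{p+1}^{-1}\sigma_{p+1}=\sigma_p$. Hence $g'_p=g_p$.

Let $k\le p<n$. For $c\in C_{p+1}^*$ the suffix $x_{p+1}c$ belongs to $C_p$, and $x_{\le p}$ is determined. Equation (3) at the cut $p$ gives $\rho_pA_p^{-1}G_p=\rho_{p+1}$. Hence $g'_p=g_{p+1}$.

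All summands of (2) therefore cancel in pairs except $g_k$, which equals $f(x)$ by (3). ■

**LEMMA 7.** *Fix a cut $p$. The prefixes $x^i_{\le p}$ that are undetermined when $x^i$ is received can be covered by $O(N^{12})$ subcubes of dimension at most $2D$. The same holds for suffixes.*

**Proof:** Let $V_i$ be the space of functions in the column space that vanish on $B_p$ after $i$ counterexamples have been processed. By linear duality, $x^i_{\le p}$ is undetermined on arrival exactly when some function in $V_{i-1}$ is positive on it.

The spaces $V_0\supseteq V_1\supseteq\dots\supseteq V_m$ have dimension at most $s$. There are thus at most $s$ indices with $V_i\ne V_{i-1}$. We cover their prefixes by single points.

For each of the at most $s+1$ distinct spaces $V$ in the chain, let $i(V)$ be the last index at which it occurs. Consider the pool of the prefixes of $x^1,\dots,x^{i(V)}$. A function $h\in V$ vanishes on all points of color $j$ in this pool. By Lemma 5 it has fewer than $\Lambda$ positive points in the pool.

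We have $|\mathcal R|\le8N$, and $\Lambda^{1/t}\le N$ by (1). Theorem 1 therefore covers the positive points of $h$ among these prefixes by $O(N^{10})$ subcubes of dimension at most $2D$. We take these covers for a basis of each $V$, which gives $O(N^{12})$ subcubes in all.

If $V_i=V_{i-1}=V$ and $x^i_{\le p}$ is undetermined on arrival, then $i\le i(V)$ and some basis function of $V$ is positive on $x^i_{\le p}$. So this prefix is covered. The argument for suffixes is symmetric. ■

**LEMMA 8.** *With $O(N^4)$ exceptions, the counterexamples on which the honest expert is wrong lie in $O(N^{26})$ subcubes of dimension at most $4D+1$.*

**Proof:** The expert starts at most $2(n+1)s$ row and column learners, and each receives $O(ns)$ counterexamples. So one of them is wrong on the corresponding part of $x^i$ for only $O(N^4)$ indices $i$. These are the exceptions.

Let $\mathcal L_p$ and $\mathcal L'_p$ be the covers of prefixes and suffixes given by Lemma 7. Add the subcube consisting of the empty string to $\mathcal L_0$ and to $\mathcal L'_n$.

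Let $x$ be a counterexample, not an exception, on which the expert is wrong. Let $a$ be the last cut at which its prefix is undetermined, or $0$ if there is none. Let $b$ be the first cut at which its suffix is undetermined, or $n$ if there is none. If $b\ge a+2$, then Lemma 6 applies with $k=a+1$ and the expert is right. Hence $b\le a+1$.

The prefix $x_{\le a}$ lies in a member of $\mathcal L_a$, and the suffix $x_{>b}$ lies in a member of $\mathcal L'_b$. At most one coordinate belongs to neither part. These two members therefore define a subcube of dimension at most $4D+1$ that contains $x$. There are $(n+1)^2\cdot O(N^{24})$ choices for the two cuts and the two members. ■

### 4.3. Counterexamples in a Small Subcube

We now show that no small subcube can supply many counterexamples. The first step is the usual bound for a weighted vote.

**LEMMA 9.** *An expert that is wrong on $e$ counterexamples is awake on at most $3e+2\log\Omega$ of the counterexamples received after its creation.*

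**Proof:** At a counterexample, the awake experts that are wrong have at least as much weight as those that are right. So an update does not increase the total weight, which is therefore at most $\Omega$. If the expert is right $r$ times, then $(3/2)^r2^{-e}\le\Omega$. This gives $r\le2(e+\log\Omega)$. ■

Lemma 9 controls the subcubes that have local experts. An arbitrary small subcube need not have one, since spanning it may take many more than $2t+1$ counterexamples. The next lemma bridges this gap.

**LEMMA 10.** *Let $t\ge16$, and let $y_0,\dots,y_r$ be a sequence of points in a subcube of dimension $d$. Suppose that for every nonempty set $A$ of at most $2t+1$ indices, the span of $\{y_i:i\in A\}$ contains $y_k$ for at most $\kappa$ indices $k>\max A$. Then*
$$r+1\le3t\,2^{20d/t}(\kappa+1)^4.$$

**Proof:** We may assume that $L=\lfloor r/t\rfloor\ge1$. Let $Z_i$ be the set of coordinates where $y_i$ differs from $y_0$. Choose $A\subseteq\{1,\dots,tL\}$ by taking each index independently with probability $1/L$. We show that a typical $A$ has a short description.

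For each of the $d$ free coordinates $e$, list in increasing order the indices $i\le tL$ with $e\in Z_i$. Cut this list into consecutive *blocks* of length $L$, the last possibly shorter, and number them from 1. Let $\beta_e$ be the number of the first block that meets $A$, and let $\alpha_e$ be the number of elements of $A$ in that block. Both are 0 if no block meets $A$.

We have $\Pr[\beta_e>k]\le(1-1/L)^{kL}\le\exp(-k)$, so the mean of $\beta_e$ is less than 2. After the first chosen index of the list, its block has fewer than $L$ further indices, so the mean of $\alpha_e$ is also less than 2. Call $A$ *typical* if
$$\sum_e(\alpha_e+\beta_e)\le16d\qquad\text{and}\qquad t/2\le|A|\le2t.$$
By the inequalities of Markov and Chebyshev, each condition fails with probability at most $1/4$. Each typical set has probability at most $L^{-t/2}$. Hence there are at least $L^{t/2}/2$ typical sets.

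To describe a typical set, give its size and all the numbers $\alpha_e,\beta_e$. There are at most $2t\binom{18d}{2d}\le2t\,2^{10d}$ possibilities. Then give the elements of $A$ in decreasing order. We claim that there are at most $\kappa+1$ choices for each.

Let $A'$ be the nonempty set of elements not yet given, and put $U=\bigcup_{i\in A'}Z_i$. The set $U$ is already known. Indeed, $e\in U$ if and only if $\beta_e>0$ and fewer than $\alpha_e$ of the elements given so far lie in block $\beta_e$ of the list of $e$.

Among the nonempty sets of at most $2t$ positive indices whose sets $Z_i$ have union $U$, take one whose largest index $\tau$ is as small as possible. Then $\tau$ depends only on $U$, and $\max A'\ge\tau$. Together with $y_0$, the points of that set span the subcube $\{y_0\oplus Z:Z\subseteq U\}$. This subcube contains $y_{\max A'}$. So $\max A'$ is either $\tau$ or one of at most $\kappa$ later indices, all determined by $U$. This proves the claim.

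Comparing the two counts gives $L^{t/2}\le4t\,2^{10d}(\kappa+1)^{2t}$. Since $(4t)^{2/t}\le2$ for $t\ge16$, we obtain $L\le2\cdot2^{20d/t}(\kappa+1)^4$. Finally, $r+1\le t(L+1)$. ■

### 4.4. Correctness and Complexity of the Algorithm

**Proof of Theorem 2:** From the point of view of one local expert, the rest of the algorithm and the teacher together form an on-line adversary that supplies true counterexamples. Its target is in $\mathcal C$, because the class is closed under restrictions. So it is wrong more than $N$ times with probability at most $\delta/(2\Omega)$. Thus, with probability at least $1-\delta$, no local expert is wrong more than $N$ times and the conclusions of Lemma 5 hold. We assume this.

Let $S$ be any subcube of dimension at most $4D+1$, and consider the sequence of counterexamples that lie in $S$. The span of any $2t+1$ or fewer of them receives a local expert when the last of them arrives. By Lemma 9 and (1), this span contains at most $\kappa=3N+2\log\Omega=O(N)$ later counterexamples.

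By (1) we also have $t=O(N)$ and $2^{20(4D+1)/t}\le N$. Lemma 10 now shows that $S$ contains $O(N^6)$ counterexamples.

By Lemma 8, the honest expert is wrong on $O(N^4)+O(N^{26})\cdot O(N^6)=O(N^{32})$ counterexamples. It is always awake, so Lemma 9 bounds the total number of counterexamples by $O(N^{32})$. For large $N$ this is less than $M$, and the algorithm receives the answer "yes".

It remains to bound the running time. There are at most $M$ rounds and at most $\Omega$ experts. Each pool has at most $8NM^{t+1}2^D$ points. The work of a global expert is polynomial in $N$ and the size of the pools, since it acquires $O(ns)$ pivots before it is stopped. A local expert takes time $2^{O(D)}\mathrm{poly}(N)$. The weights have $O(M)$ bits. By (1), all these quantities are polynomial in $N$ and $\ell$, and so is the size of a circuit for the vote. ■

The bound $\ell$ need not be known, provided that $s$ is. One can try the bounds $1,2,4,\dots$ in turn. Each trial asks at most $M$ equivalence queries, and at most $n+1$ trials are needed.

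## 5. Comparison of Concept Classes

### 5.1. Decision Trees and DNF Formulas

**COROLLARY 2.** *Define the size of a boolean function to be the least $s$ such that it is both a disjunction of at most $s$ terms and a sum of $s$ terms. With this measure, the class of all boolean functions has property (M). With probability at least $1-\delta$, the number of counterexamples is $O((ns+\log(1/\delta))^{32})$.*

**Proof:** The class is closed under restrictions. On $n$ variables there are $3^n$ terms, and the target is a disjunction of at most $s$ of them. The Winnow algorithm learns a disjunction of $s$ out of $F$ attributes with $O(s\log F+1)$ counterexamples, in time polynomial in $s$ and $F$ (Littlestone, 1988). Taking the terms as attributes gives property (E) with $O(ns)$ counterexamples. Apply Theorem 2, with $N=O(ns+\log(1/\delta))$. ■

**COROLLARY 3.** *The following classes have property (M): decision trees; disjoint DNF formulas; for each constant $k$, DNF formulas in which no point satisfies more than $k$ terms; and DNF formulas with $O(\log n)$ terms.*

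**Proof:** By inclusion and exclusion, a disjunction of terms equals the sum modulo 2 of the conjunctions of all nonempty sets of its terms. If no point satisfies more than $k$ of the $s$ terms, then at most $(s+1)^k$ of these conjunctions are nonzero. Decision trees and disjoint DNF formulas have $k=1$. With $O(\log n)$ terms there are only polynomially many conjunctions. In each case Corollary 2 applies. ■

**COROLLARY 4.** *Under every distribution, the classes of Corollary 3 are PAC learnable with malicious membership queries, to error $\varepsilon$, from $\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ correctly labeled examples. The running time is polynomial in these parameters and $\ell$.*

**Proof:** Use the simulation of Angluin (1988). Run the learner with confidence parameter $\delta/2$, and let $Q$ bound its number of equivalence queries. Test each hypothesis on $\lceil\varepsilon^{-1}\ln(2Q/\delta)\rceil$ new examples. Return a misclassified example if there is one, and output the hypothesis otherwise. ■

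These results also hold when the oracle answers "I don't know" on $\ell$ points, since such answers can be replaced by 0.

### 5.2. Finite Acceptors

Our reconstruction uses only the low rank of the target at each cut, and DFA's have low rank too. The structure of terms enters through Theorem 1. We now show that, under a cryptographic assumption, low rank alone is not enough.

Let $\mathcal A$ be the class of all boolean functions with the following measure. The size of a function is the least $s$ such that it has both a DNF formula with at most $s$ terms and a layered DFA with at most $s$ states that reads the variables in order. This class is closed under restrictions, and it has property (E) by the argument in Corollary 2. It is learnable with malicious membership queries in polynomial time, by the result of Angluin et al. (1997) for DFA's.

We use the assumption of Daniely and Vardi (2021) that there are local pseudorandom generators of arbitrary polynomial stretch.

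**ASSUMPTION 1.** *For every constant $c>1$ there are a constant $k$ and a predicate $P:\{0,1\}^k\to\{0,1\}$ with the following property. Choose $z\in\{0,1\}^m$ uniformly, and choose $m^c$ independent uniform $k$-tuples $S$ of distinct indices. No probabilistic polynomial-time algorithm, given the tuples, distinguishes the bits $P(z_S)$ from independent uniform bits with advantage greater than $1/3$.*

**THEOREM 3.** *Under Assumption 1, the class $\mathcal A$ does not have property (M). Hence neither does the class of DFA's.*

**Proof:** Suppose that a learner as in (M), with $\delta=1/10$, asks at most $(ns)^a$ equivalence queries, for an integer $a\ge1$. Take $c=6a+1$, and let $k$ and $P$ be given by the assumption.

Encode a $k$-tuple by $k$ blocks of $m$ bits, each containing a single 1. Let $f_z$ equal $P(z_S)$ on the encoding of $S$, and let it equal 1 on all other points.

A layered DFA for $f_z$ needs to remember only the at most $k$ bits of $z$ selected so far, or the fact that the input is not an encoding. A DNF formula for $f_z$ has a term for each block being zero and a term for each pair of ones within a block. It also has a term for each $\beta\in P^{-1}(1)$, which requires bit $v$ of block $i$ to be zero whenever $z_v\ne\beta_i$. For large $m$, both $n=km$ and the size of $f_z$ are at most $m^3$.

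The oracle that always answers 1 tells at most $m^k$ lies about $f_z$. Run the learner with this oracle and with $\ell=m^k$; its time bound is polynomial in $m$. Read the $m^c$ labeled tuples in order. Whenever the current hypothesis misclassifies one, return its encoding as a counterexample. Accept if the list is exhausted before the learner stops or exceeds its bounds.

If the labels are $P(z_S)$, the learner sees a legal teacher, and we accept with probability at least $9/10$. If the labels are uniform, each prediction is wrong with probability $1/2$, whatever has happened before. Acceptance requires at most $m^{6a}$ mistakes among $m^{6a+1}$ predictions, which has probability $o(1)$. This contradicts the assumption. ■

## 6. Summary

Table 1 lists the results for particular classes. All entries concern malicious membership queries, extended equivalence queries, constant confidence, and running time polynomial in $n$, $s$ and $\ell$.

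*Table 1.* Whether the number of equivalence queries can be polynomial in $n$ and $s$ alone.

| Class of concepts | Possible? | Source |
|---|---|---|
| Decision trees | Yes | Corollary 3 |
| DNF in which each point satisfies $O(1)$ terms | Yes | Corollary 3 |
| DNF with $O(\log n)$ terms | Yes | Corollary 3 |
| A class of short sums of terms, closed under restrictions | If and only if (E) holds | Theorem 2 |
| DFA's, even those that also have small DNF formulas | No, under Assumption 1 | Theorem 3 |

## 7. Discussion and Open Problems

The exponent in Corollary 2 is large, so the bound improves on the earlier ones only when $\ell$ exceeds a large polynomial in $n$ and $s$. With unlimited computation, $O(s\log n)$ counterexamples suffice for decision trees. We do not know how closely this can be approached in time polynomial in $n$, $s$ and $\ell$. Most of our loss comes from the number of subcubes in Theorem 1, and the best bound there is a combinatorial question in its own right.

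The hypotheses of the algorithm may have size polynomial in $\ell$. It would be useful to have an exact learning algorithm whose hypotheses are also of size independent of the number of lies.

Two classes are natural next cases. For sparse polynomials over $GF(2)$, Theorem 2 reduces the question to one about learning without membership queries in time $2^{O(n)}$, which we have not settled. For functions that have both a small DNF and a small CNF formula, property (E) holds, but our reconstruction needs a short sum of terms. Bshouty (1995) learns this class from a truthful teacher. Can it be learned with few counterexamples from one that lies?
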